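# The strength of mixing inequalities after lifting one variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Wolsey strengthen the two-row mixing inequality by lifting one integer variable and filling in the rest. We bound what this procedure can gain over the split closure of the group relaxation, for any number $m$ of rows. Without lifting, the gain is at most 2, and this constant is best possible. With one lifted variable, the gain is $O(\min\{\sqrt q,m\})$, where $q$ is the Dey–Wolsey bound on the number of multiples of the lifted column that must be examined. When $m+1$ is prime, an explicit example with $q=m$ gains $\Omega(\sqrt q)$, and it gains $\Omega(m^{1/(k+1)})$ over all group cuts from $k$ aggregated rows. For the same right-hand side, lifting many variables simultaneously gains $m^{2/3-o(1)}$ or more.

**Keywords:** lifting, mixing inequalities, split closure, infinite group relaxations.

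## 1 Introduction

Dey and Wolsey [11] propose to lift a single integer variable exactly and to obtain all other coefficients by fill-in. They bound the multiples of the lifted column that are needed, and they show that a suitable column turns the two-row mixing inequality into an extreme inequality. We ask how strong the procedure can make a mixing inequality when the number of rows and the column are arbitrary.

Let $I^m=\mathbb R^m/\mathbb Z^m$ and $r\in I^m\setminus\{0\}$. The infinite group relaxation $MI(I^m,\mathbb R^m,r)$ of Gomory and Johnson [13] consists of the finitely supported $x:I^m\to\mathbb Z_+$ and $y:\mathbb R^m\to\mathbb R_+$ with $\sum ux(u)+\sum wy(w)\equiv r$. A pair of nonnegative functions $(\psi,\sigma)$ is *valid* if $\sum\psi(u)x(u)+\sum\sigma(w)y(w)\ge1$ on this set.

We write $\{s\}$ for the fractional part of $s$, $\|s\|$ for its distance to $\mathbb Z$, and $e(s)=\exp(2\pi\sqrt{-1}\,s)$. Congruences are modulo 1. The symbols $\lesssim$ and $\gtrsim$ hide only absolute positive constants.

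For $c\in\mathbb Z^m$ with $f=\{c\cdot r\}\neq0$, the Gomory mixed integer cut is the valid pair
$$g_c(u)=\min\Big\{\frac{\{c\cdot u\}}{f},\frac{1-\{c\cdot u\}}{1-f}\Big\},\qquad h_c(w)=\max\Big\{\frac{c\cdot w}{f},\frac{-c\cdot w}{1-f}\Big\}.$$
Let $SC$ be the set of nonnegative, finitely supported, real-valued $(x,y)$ that satisfy all these cuts. Each of them is a split cut, and every split cut is dominated by one of them [5, Theorem 1]. Thus $SC$ is the split closure.

Let $\pi^{\rm MIX}$ give the coefficients of the continuous variables in the mixing inequality of Günlük and Pochet [14], as in Section 2. Following [12, 3], we measure a valid pair $(\psi,\pi^{\rm MIX})$ by its *gain*
$$\rho(\psi)=\Big(\inf_{(x,y)\in SC}\ \sum\psi(u)x(u)+\sum\pi^{\rm MIX}(w)y(w)\Big)^{-1}.$$

The $m$-row mixing inequality has split rank at most $m$ [9] and at least logarithmic in $m$ [10]. Rank bounds of this kind do not determine the gain. General cuts can have unbounded gain over the split closure [3, 5], even for two rows and a fixed rational right-hand side [1, Theorem 3]. Basu, Dey and Paat [4] extend the two-row result of [11] to further triangles. Basu and Sankaranarayanan [6] show that minimal liftings can be arbitrarily better than trivial ones. We know of no earlier bounds on the gain of multi-row mixing inequalities, lifted or not.

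Write $\phi$ for the trivial fill-in function and $\phi^a$ for the result of lifting the column $a$ and then filling in. Section 2 gives formulas for both. Section 3 proves that $\rho(\phi)\le2$. Section 4 constructs a column with $\rho(\phi^a)\ge\sqrt m/13$ when $m+1$ is prime. Section 5 contains the main result, a matching upper bound in terms of the multiplier bound of [11] or the denominator of $r$. Section 6 shows that lifting many variables can exceed the denominator bound.

## 2 Basics of Lifting the Mixing Inequality

### 2.1 The fill-in functions

Let $m\ge2$ and $0=r_0<r_1<\dots<r_m<1$. Indices run over $0,\dots,m$, and every $u\in I^m$ is given the extra coordinate $u_0=0$. Put
$$\beta_0=1-r_m,\qquad \beta_i=r_i-r_{i-1}\ \ (i\ge1),\qquad D=\sum_{i<j}\beta_i\beta_j=\tfrac12\Big(1-\sum_i\beta_i^2\Big).$$
The arcs $(r_i-\beta_i,r_i]$ partition the circle $\mathbb R/\mathbb Z$. Consequently, for every $j$ and every $s\ge0$,
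$$\sum_i\beta_i\{r_j-r_i\}=D,\qquad \sum_{i\ne j:\ \{r_i-r_j\}\le s}\beta_i\le s.\tag{1}$$

The mixing set has rows $y_0-y_i\equiv r_i$ for $1\le i\le m$. Its columns are $w^0=(1,\dots,1)$ and the negative unit vectors $w^1,\dots,w^m$. The type 1 mixing inequality reads $\sum_i\beta_iy_i\ge D$. Its fill-in functions are
$$\pi^{\rm MIX}(w)=\frac1D\min\Big\{\sum_i\beta_iy_i:\ \sum_iy_iw^i=w,\ y\ge0\Big\},\qquad
\phi(u)=\frac1D\min_{t\in\mathbb R}\sum_i\beta_i\{t-u_i\}.\tag{2}$$
The last minimum is attained at some $t=u_j$, so $\phi(r)=1$ by (1).

For $a\in I^m$, the procedure of [11] computes
$$\gamma=\sup_{n\in\mathbb Z,\ n\ge1}\frac{1-\phi(r-na)}{n},\qquad \phi^a(u)=\inf_{n\in\mathbb Z_+}\big(n\gamma+\phi(u-na)\big).\tag{3}$$
The pair $(\phi^a,\pi^{\rm MIX})$ is valid. Let $q$ be the least positive integer with
$$\phi(qa)\le q\gamma,$$
and put $q=\infty$ if there is none. By [11, Corollary 6], the infimum in (3) needs only $n<q$. The supremum is attained [11, Proposition 2], and it needs only $n\le q$: if $n>q$ attains it, then by subadditivity so does $n-q$.

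The next lemma says that $1-\phi(u)$ controls how far arcs of lengths $\beta_i$, ending at the points $u_i$, must move in order to partition the circle. Its proof is a weighted form of the parking function argument from chip-firing on complete graphs; compare [2].

**Lemma 1.** *For every $u\in I^m$ there are an ordering $\prec$ of the indices, a real $t$, and numbers $d_i\ge0$ such that, with $p_i=\sum_{j\prec i}\beta_j$,*
$$u_i\equiv t-p_i+d_i,\qquad \sum_i\beta_id_i=D(1-\phi(u)).$$
*In particular, $\phi\le1$.*

*Proof.* Let $t$ be optimal in (2), put $y_i=\{t-u_i\}$, and order the indices by nondecreasing $y_i$. Replacing $t$ by $t-y_i$ changes the sum in (2) by $-y_i+\sum_{j:\,y_j<y_i}\beta_j$. This change is nonnegative, so $d_i:=p_i-y_i\ge0$. Finally, $\sum_i\beta_ip_i=D$. ∎

**Corollary 2.** *If $\gamma>0$, then $q\le\lceil1/\gamma\rceil$. If $Q$ is a positive integer with $Qr\in\mathbb Z^m$, then $q\le Q$ for every $a$.*

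*Proof.* The first statement follows from $\phi\le1$. For the second, apply Lemma 1 to $r-a$. The numbers $Qr_i$ and $Qp_i$ are integers, so $-Qt-Qa_i\equiv Qd_i$. Hence
$$\phi(Qa)\le \frac QD\sum_i\beta_id_i=Q(1-\phi(r-a))\le Q\gamma.\qquad∎$$

### 2.2 Reduced points

A point of $SC$ is *reduced* if its only nonzero entries are among $x:=x(a)$ and $y_i:=y(w^i)$. Its *cost* is
$$\eta=\gamma x+\frac1D\sum_i\beta_iy_i.$$

**Lemma 3.** *The infimum of the cost of reduced points is $1/\rho(\phi^a)$. The infimum over reduced points with $x=0$ is $1/\rho(\phi)$.*

*Proof.* One inequality follows from $\phi^a(a)\le\gamma$ and $\pi^{\rm MIX}(w^i)\le\beta_i/D$. For the other, take any point of $SC$ and replace each column in its support by a nearly optimal decomposition from (2) or (3). The new point lies in $SC$, because $g_c$ is subadditive, $h_c$ is sublinear, and $g_c(w)\le h_c(w)$ for $w\in\mathbb R^m$. ∎

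Our upper bounds use only the cuts from row $i$ minus row $j$, where row 0 is the zero row. For $i\ne j$, $f=\{r_i-r_j\}$ and $v=\{a_i-a_j\}$, this cut is
$$\frac{y_j}{f}+\frac{y_i}{1-f}+x\min\Big\{\frac vf,\frac{1-v}{1-f}\Big\}\ge1.\tag{4}$$

## 3 Strength of the Trivial Fill-in

**Theorem 4.** *For all $m$ and $r$, $4D\le\rho(\phi)\le2$. For $r_i=i/(m+1)$, the lower bound equals $2m/(m+1)$.*

*Proof.* If $c\neq0$, the integers $c\cdot w^i$ sum to zero and are not all zero. Hence $\sum_ih_c(w^i)\ge 1/f+1/(1-f)\ge4$. So the point with all $y_i=1/4$ lies in $SC$, and $\rho(\phi)\ge4D$.

For the upper bound, let $y\ge0$ satisfy (4) with $x=0$. We show that $\sum\beta_iy_i\ge D/2$ by averaging these cuts along a trajectory.

For real $s$, let $R(s)$ be the least element of $\{r_0,\dots,r_m\}+\mathbb Z$ that is at least $s$. Put $o(s)=R(s)-s$, and put $y(s)=y_i$ when $R(s)\equiv r_i$. Both functions have period 1, with means $\frac12\sum\beta_i^2$ and $\sum\beta_iy_i$ respectively. If $s'\le s\le s'+1$ and $f=R(s)-R(s')$, then
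$$f\,y(s)+(1-f)\,y(s')\ge f(1-f).\tag{5}$$
This is (4) when $0<f<1$, and it is trivial otherwise.

Start from $s=s'=0$. Let $s$ decrease at speed $f$ and $s'$ at speed $1-f$; these speeds are piecewise constant. The difference $d=s-s'$ has derivative $1-2f$, so it stays in $[0,1]$. By time $\tau$, each point has therefore travelled $\tau/2+O(1)$. Thus, for any bounded piecewise continuous function $p$ of period 1, the time integrals of $f\,p(s)$ and $(1-f)\,p(s')$ both equal $\frac\tau2\int_0^1p+O(1)$.

Since $f=d+o(s)-o(s')$,
$$\begin{aligned}(2f-1)^2&=(2f-1)(2d-1)+2(2f-1)\big(o(s)-o(s')\big)\\&\le(2f-1)(2d-1)+2f\,o(s)+2(1-f)\,o(s').\end{aligned}$$
The first term is the time derivative of the bounded quantity $d(1-d)$. So the time integral of $(2f-1)^2$ is at most $\tau\sum\beta_i^2+O(1)$. Now integrate (5), use $4f(1-f)=1-(2f-1)^2$, divide by $\tau$ and let $\tau\to\infty$. This gives
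$$\sum_i\beta_iy_i\ge\tfrac14\Big(1-\sum_i\beta_i^2\Big)=D/2.\qquad∎$$

## 4 An Example with One Lifted Variable

We compare the example with a larger family of cuts. For $k\ge1$, let $C_k$ be the set of nonnegative, finitely supported $(x,y)$ satisfying
$$\sum\psi(Au)x(u)+\sum\sigma(Aw)y(w)\ge1$$
for every $A\in\mathbb Z^{k\times m}$ with $Ar\notin\mathbb Z^k$ and every valid pair $(\psi,\sigma)$ for $MI(I^k,\mathbb R^k,Ar)$. Define $\rho_k$ in the same way as $\rho$, with $C_k$ in place of $SC$. Since $C_1\subseteq SC$, we have $\rho\ge\rho_1$.

**Theorem 5.** *Let $Q=m+1$ be an odd prime, $r_i=i/Q$ and $a=-r$. Then $\gamma=1/m$, $q=m$, and*
$$\rho_k(\phi^a)\ge \tfrac1{13}\,m^{1/(k+1)}\qquad\text{for every }k\ge1.$$
*In particular, $\rho(\phi^a)\ge\sqrt q/13$.*

*Proof.* If $Q\nmid n$, the coordinates of $nr$ are a permutation of those of $r$. All $\beta_i$ are equal, so $\phi(nr)=1$. If $Q\mid n$, then $\phi(nr)=0$. As $r-na=(n+1)r$, we get $\gamma=1/m$ and $q=m$. The lifted inequality is
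$$x+2(y_0+\dots+y_m)\ge m.$$

*Claim: for every positive integer $L$, the point with $x=L^k$ and all $y_i=2/L$ lies in $C_k$.*

Fix $A$ and $(\psi,\sigma)$. Write $Ar$ as a real combination of at most $k$ columns of $A$, and apply Dirichlet's simultaneous approximation theorem to the coefficients. This gives an integer $1\le n\le L^k$ and a vector $v\in[-1/L,1/L]^m$ with $nAr\equiv Av$.

Put $s_0=1/L$ and $s_i=1/L-v_i$ for $i\ge1$. Then $v=\sum s_iw^i$ and $0\le s_i\le2/L$. Moreover,
$$(n-1)Aa+\sum_i s_iAw^i\equiv Ar.$$
Validity gives $(n-1)\psi(Aa)+\sum s_i\sigma(Aw^i)\ge1$. The claim follows because $\psi,\sigma\ge0$.

Here $1/D=2(m+1)/m\le3$, so the point has cost at most $L^k/m+6/L$. For $L=\lfloor m^{1/(k+1)}\rfloor$, this is at most $13\,m^{-1/(k+1)}$. ∎

## 5 Bounds for One Lifted Variable

This section shows that the example is optimal, up to a constant factor, among all choices of $m$, $r$ and $a$ with the same $q$.

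**Theorem 6.** *For all $m$, $r$ and $a$,*
$$\rho(\phi^a)\lesssim\min\{\sqrt q,\ m\}.$$
*In particular, $\rho(\phi^a)\lesssim\sqrt Q$ whenever $Q$ is a positive integer with $Qr\in\mathbb Z^m$.*

Fix a reduced point $(x,y)$ of cost $\eta$. If $x\le1/2$, then $g_c\le1$ implies that $(0,2y)\in SC$, and Theorem 4 gives $\eta\ge1/4$. We therefore assume that $x\ge1/2$.

### 5.1 One long arc

**Proposition 7.** *If $\beta_j>0.99$ for some $j$, then $\eta\ge1/400$.*

*Proof.* We may assume that $\eta\le1/20$. Put $B=1-\beta_j<1/100$, and note that $D\le B$. For $i\neq j$, put $f_i=\{r_i-r_j\}\le B$ and $v_i=\{a_i-a_j\}$. Call $i$ *good* if the last term on the left of (4) is at least $1/2$.

An index that is not good has $f_i<4y_j$ or $y_i>1/5$. By (1) and $\sum\beta_iy_i\le B\eta$, each of these two classes has $\beta$-weight at most $5B\eta$. So the good indices have weight at least $B/2$.

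Let $L=2\lceil2x\rceil$, so that $4x\le L\le8x$. Put $z_{i,n}=1-\{nv_i-f_i\}\in(0,1]$.

*Claim: if $i$ is good, then $z_{i,n}\ge1/4$ for at least $L/4$ values of $n\in\{1,\dots,L\}$.*

Suppose first that $\|v_i\|\ge1/(2L)$. The integer $p=\lceil1/(4\|v_i\|)\rceil$ satisfies $p\le L/2$ and $\|pv_i\|\ge1/4$. Hence one of $z_{i,n}$ and $z_{i,n+p}$ is at least $1/4$, for each $n\le L/2$. This gives the claim.

Suppose instead that $\|v_i\|<1/(2L)$. Goodness gives $v_i\ge2f_i/L$ and $1-v_i\ge2(1-f_i)/L$. The second inequality forces $v_i<1/(2L)$. So $0\le nv_i-f_i<1/2$ for $L/2\le n\le L$, and the claim holds again.

Taking $t=r_j-na_j$ in (2) and using (1), we obtain
$$n\gamma D\ge D\big(1-\phi(r-na)\big)\ge\sum_{i\ne j}\beta_i(z_{i,n}-f_i).$$
Averaging over $n\le L$ gives $L\gamma B\ge B/32-B^2\ge B/50$. Hence $\eta\ge\gamma x\ge1/400$. ∎

### 5.2 A Fourier estimate

Define
$$\theta_i=r_i-\frac{\beta_i}2,\qquad b_i=\frac{\sin\pi\beta_i}{\sum_j\sin\pi\beta_j},\qquad \nu_n(a)=\sum_ib_i\,e(\theta_i-na_i)\quad(n\in\mathbb Z).$$
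Since $\pi\beta(1-\beta)\le\sin\pi\beta\le\pi\beta$ on $[0,1]$, we have $b_i\le\beta_i/(2D)$.

**Lemma 8.** *For $n\ge0$, $|\nu_n(a)|\le\pi n\gamma$.*

*Proof.* Apply Lemma 1 to $r-na$. The arcs of length $\beta_i$ ending at $r_i-na_i-d_i\equiv t-p_i$ partition the circle. Integrating $e(s)$ over them gives $\sum b_ie(\theta_i-na_i-d_i)=0$. Therefore
$$|\nu_n(a)|\le2\pi\sum b_id_i\le\pi\big(1-\phi(r-na)\big)\le\pi n\gamma.\qquad∎$$

The idea of the next proof is to place the mass $b_ie(\theta_i)$ at $a_i$ and smooth, which gives a closed curve in $\mathbb C$. By Lemma 8, its positive frequencies are small, so it tends to turn clockwise. The cuts (4) make clockwise turning costly in $y$. We compare the two effects through a weighted form of the classical formula $\sum n|\hat F(n)|^2$ for area and degree; see [7].

Put $\varepsilon=10^{-4}$.

**Proposition 9.** *There is an absolute constant $\eta_0>0$ with the following property. Suppose that all $\beta_i\le0.99$, and that $(x,y)\ge0$ satisfies (4) for a column $a$. Let $0\le\eta\le\eta_0$, $\gamma\ge0$ and $T\ge10$ be any numbers such that*

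1. $\sum\beta_iy_i\le D\eta$;
2. $|\nu_n(a)|\le2\pi n\gamma$ *for all $n\ge0$;*
3. $x\{a_i-a_j\}\le\varepsilon$ *whenever $\{a_i-a_j\}\le2/T$.*

*Put $N=T\eta+T^2\gamma$ and $\delta=\sup_{n\in\mathbb Z}|\nu_n(a)|$. Then*
$$\delta N\gtrsim1\qquad\text{and}\qquad m(1+N)\gtrsim T.$$

*Proof.* Define
$$\tilde y_j=y_j+\sum_{i\ne j:\ \{r_j-r_i\}\le2y_i}\beta_i.$$
By (1), $\sum\beta_j\tilde y_j\le3\sum\beta_jy_j$. Hence $\sum b_j\tilde y_j\lesssim\eta$.

Call an ordered pair $(i,j)$ *close* if $i\ne j$ and $\{a_i-a_j\}\le2/T$. For a close pair with $f=\{r_i-r_j\}$, inequality (4) and assumption 3 give
$$f\le2(y_j+\varepsilon)\qquad\text{or}\qquad 1-f\le2y_i.\tag{6}$$

*Claim 1: for a close pair, $-\sin2\pi(\theta_i-\theta_j)\lesssim\tilde y_i+\tilde y_j$.*

We have $\theta_i-\theta_j\equiv\xi:=f+(\beta_j-\beta_i)/2$. Since $\beta_i\le f\le1-\beta_j$, the number $\xi$ lies in $(0,1)$. In the second case of (6), $1-\xi\le2y_i+\tilde y_j$, and $-\sin2\pi\xi\le2\pi(1-\xi)$. In the first case, the claim is trivial if $y_j>\varepsilon$. Otherwise $\xi\le4\varepsilon+0.495<1/2$, so the sine is nonnegative. This proves Claim 1.

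Let $K_0$ be the probability density proportional to $\exp(-1/(1-s^2))$ on $(-1,1)$ and zero elsewhere. It is smooth and log-concave. Regard $K(\alpha)=TK_0(T\alpha)$ as a function on $\mathbb R/\mathbb Z$. Then
$$\|K\|_\infty\lesssim T,\qquad\|K'\|_1\lesssim T,\qquad\sum_n|n|^3|\hat K(n)|^2\lesssim\|K'\|_2\|K''\|_2\lesssim T^4.$$
Put $\mu_i(\alpha)=b_iK(\alpha-a_i)$ and
$$F=\sum\mu_ie(\theta_i),\quad M=\sum\mu_i,\quad M_1=\sum|\mu_i'|,\quad Y=\sum\mu_i\tilde y_i,\quad Y_1=\sum|\mu_i'|\tilde y_i.$$
Thus $\hat F(n)=\hat K(n)\nu_n(a)$. In particular, $\hat F(0)=0$ and $|\hat F(n)|\le\delta\le1$. Also $\|F\|_1\le\int M=1$.

*Claim 2: $M\lesssim|F|+Y$ pointwise, and $\|F\|_1\gtrsim1$.*

Fix $\alpha$. Any two indices with $\mu_i(\alpha),\mu_j(\alpha)>0$ form a close pair in some order. If both also have $y_i,y_j\le\varepsilon$, then $\|r_i-r_j\|\le4\varepsilon$ by (6). So the points $\theta_i$ of these indices lie in an arc of length $0.495+8\varepsilon<1/2$. The remaining indices contribute at most $Y/\varepsilon$ to $M$.

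Projecting $F$ onto the direction of the midpoint of that arc gives the first assertion. Since $\int Y\lesssim\eta$, integrating gives the second when $\eta_0$ is small enough.

*Claim 3: $-\operatorname{Im}(\bar FF')\lesssim MY_1+M_1Y$ pointwise.*

We have
$$\operatorname{Im}(\bar FF')=\sum_{\{i,j\}}(\mu_i'\mu_j-\mu_i\mu_j')\sin2\pi(\theta_i-\theta_j).$$
For a nonzero term, choose representatives of $a_i,a_j$ in $(\alpha-1/T,\alpha+1/T)$, labelled so that $a_i\ge a_j$. Then $(i,j)$ is close. Since $K'/K$ is decreasing on $(-1/T,1/T)$, the factor $\mu_i'\mu_j-\mu_i\mu_j'$ is nonnegative. Claim 1 now gives Claim 3.

Let $\lambda=\Lambda(1+N)$, where $\Lambda\ge1$ is chosen below. Until that choice, no implied constant depends on $\Lambda$. Put $J=(1+M/\lambda)^{-3/2}$.

*Claim 4: $\int J\,(MY_1+M_1Y)\lesssim\lambda N$.*

The first term is handled by $JM\le\lambda$ and $\int Y_1\lesssim T\eta$.

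For the second, we show that $\int_IJM_1\lesssim\lambda$ for every interval $I$ of length $1/(4T)$. Indices with $a_i\in I$ satisfy $|\mu_i'|\lesssim T\mu_i$ on $I$, so together they contribute $\lesssim T\int_IJM\lesssim\lambda$. Every other $\mu_i$ is monotone on $I$. If $M^+\le M$ is the sum of the nondecreasing ones, their contribution is at most
$$\int_I(M^+)'\,(1+M^+/\lambda)^{-3/2}\le2\lambda.$$
The nonincreasing ones are treated in the same way.

Eight such intervals cover the support of $\mu_j$, and $\mu_j\lesssim Tb_j$. Hence $\int JM_1Y\lesssim\lambda T\sum b_j\tilde y_j\lesssim\lambda N$. This proves Claim 4.

Define $\Phi:\mathbb C\to\mathbb C$ by $\Phi(\zeta)=\zeta$ for $|\zeta|\le\lambda$, and $\Phi(\zeta)=\zeta(\lambda/|\zeta|)^{3/4}$ otherwise. Put
$$G=\Phi\circ F,\qquad E=\sum_n|n||\hat G(n)|^2.$$

*Claim 5: $E\lesssim\lambda N$.*

Let
$$\chi(s)=(1+s^2/\lambda^2)^{-3/4},\qquad H(s)=\frac{2\lambda^2}{s^2}\Big((1+s^2/\lambda^2)^{1/4}-1\Big).$$
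Then $(s^2H)'=s\chi$. Thus the smooth one-form $H(|\zeta|)\operatorname{Im}(\bar\zeta\,d\zeta)$ has exterior derivative $\chi(|\zeta|)$ times the area form.

Let $U$ be the harmonic extension of $F$ to the unit disc. Its Jacobian is $|U_z|^2-|U_{\bar z}|^2$, so Stokes' theorem gives
$$\iint\chi(|U|)\big(|U_{\bar z}|^2-|U_z|^2\big)=-\int_0^1H(|F|)\operatorname{Im}(\bar FF')\,d\alpha.\tag{7}$$

Since $Y\lesssim T\eta\le\lambda$, Claim 2 yields $H(|F|)\lesssim(1+|F|/\lambda)^{-3/2}\lesssim J$. By Claims 3 and 4, the right side of (7) is $\lesssim\lambda N$. By assumption 2,
$$\iint|U_z|^2=\pi\sum_{n\ge1}n|\hat F(n)|^2\lesssim\gamma^2T^4\le\lambda N.$$
Together these give $\iint\chi(|U|)|\nabla U|^2\lesssim\lambda N$.

The square of the local Lipschitz constant of $\Phi$ at $\zeta$ is $\lesssim\chi(|\zeta|)$. So $\Phi\circ U$ extends $G$ to the disc with Dirichlet energy $\lesssim\lambda N$. The least energy of any extension is $2\pi E$, which proves Claim 5.

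*Conclusion.* Put $S=\|G\|_2^2$ and $\Delta=\|F-G\|_1$. Note that $|\hat G(0)|\le\|G\|_1\le1$, and that $|F-G|\le|G|^4/\lambda^3$ pointwise. The Sobolev inequality on the circle states that $\|G\|_4^2\lesssim\sum(1+|n|)^{1/2}|\hat G(n)|^2$. With Cauchy–Schwarz, it gives
$$\Delta\lesssim S(1+E)/\lambda^3.\tag{8}$$
For every $L>0$, we have $\sum_{n\ne0}|\hat G(n)|^2\le2L\sup_n|\hat G(n)|^2+E/L$. Optimizing over $L$ gives
$$S\le|\hat G(0)|+3\sqrt E\,\sup_n|\hat G(n)|.\tag{9}$$

Now $|\hat G(0)|\le\Delta$ and $|\hat G(n)|\le\delta+\Delta$. By Claim 5, $1+E\lesssim\lambda^2/\Lambda$. Substituting (8) into (9), we obtain
$$S\lesssim\delta\sqrt E+\Lambda^{-3/2}S.$$
Fix $\Lambda$ to be an absolute constant large enough to absorb the last term. Then $S\lesssim\delta\sqrt{N(1+N)}$ and $\Delta\lesssim S/\lambda$.

By Claim 2, $1\lesssim\|F\|_1\le\sqrt S+\Delta$, so $S\gtrsim1$. Hence
$$1\lesssim\delta^2N(1+N)\le\delta N+(\delta N)^2.$$
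This proves the first assertion.

For the second, $G$ is supported on a set of measure $\omega\le2(m+1)/T$. Thus $|\hat G(n)|\le\|G\|_1\le\sqrt{\omega S}$, and (9) gives $S\lesssim\omega\lambda^2$. Therefore
$$1\lesssim\|G\|_1+\Delta\lesssim\omega\lambda\lesssim m(1+N)/T.\qquad∎$$

### 5.3 Proof of Theorem 6

By Proposition 7, we may assume that all $\beta_i\le0.99$ and $\eta\le\eta_0$.

*The bound in terms of $q$.* Let $q$ be finite. We first move $a$ to a column whose order divides $q$. Choose $t$ so that $s_i=\{t-qa_i\}$ satisfies $\sum\beta_is_i\le Dq\gamma$, and put
$$a_i'=a_i+\frac{s_i-s_0}q,\qquad y_i'=y_i+\frac{xs_i}q.$$
Then $qa'\equiv0$ and $a\equiv a'+\sum(s_i/q)w^i$. By subadditivity, $(x,y')$ satisfies (4) for the column $a'$. Also $\sum\beta_iy_i'\le D\eta$. For $n\ge0$, Lemma 8 gives
$$|\nu_n(a')|\le|\nu_n(a)|+2\pi n\sum_i b_is_i/q\le2\pi n\gamma.$$
The sequence $\nu_n(a')$ has period $q$, so $\delta\le2\pi q\gamma$ for this column.

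Take $T=2\min\{x,q\}/\varepsilon$. Assumption 3 is immediate if $x\le q$. If $x>q$, then $\{a_i'-a_j'\}\le2/T<1/q$ forces $\{a_i'-a_j'\}=0$, so it holds again. Since $\gamma x\le\eta$, we have $N\lesssim x\eta$. Proposition 9 now gives
$$1\lesssim\delta N\lesssim q\gamma x\eta\le q\eta^2.$$

*The bound in terms of $m$.* The preceding inequality, Corollary 2 and $\gamma\le1$ imply that $\gamma\lesssim\eta^2$. Apply Proposition 9 to the original point and column, with $T=C\max\{x,m\}$. Here $C\ge2/\varepsilon$ is an absolute constant, so assumption 3 holds. If $C$ is large enough, $m(1+N)\gtrsim T$ implies $mN\gtrsim T$. Therefore
$$1\lesssim m(\eta+T\gamma)\lesssim m\eta+(m\eta)^2,$$
and $\eta\gtrsim1/m$.

Lemma 3 and Corollary 2 complete the proof. ∎

## 6 Lifting Many Variables

For the right-hand side of Theorem 5, no single lifted variable gains more than $O(\sqrt Q)$. Simultaneous lifting does better. The proof uses the inequalities of Bernstein and Hoeffding [8].

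**Theorem 10.** *Let $Q=m+1$ be a sufficiently large prime and $r_i=i/Q$. One can assign valid coefficients to $Q^2+1$ integer variables simultaneously so that the resulting fill-in function $\psi\le\phi$ satisfies*
$$\rho(\psi)\gtrsim Q^{2/3}/(\ln Q)^{1/3}.$$

*Proof.* Put $s=(Q\ln Q)^{-1/3}$ and $\kappa=15\sqrt{s\ln Q/Q}$. Choose $\xi_i^l$ independently and uniformly from $[0,s]$, for $0\le i\le m$ and $1\le l\le Q^2$. Let $u^l$ have coordinates $\xi^l_i-\xi^l_0$. Give the column $a=-r$ the coefficient $1/m$, and give each $u^l$ the coefficient $\kappa$.

*Claim 1: with probability $1-o(1)$, these coefficients are valid.*

For nonnegative integers $n$ and $n_l$ with $\ell=\sum n_l$, we need
$$\phi\Big((n+1)r-\sum_ln_lu^l\Big)\ge1-\frac nm-\kappa\ell.\tag{10}$$
This is trivial if $Q\mid n+1$, and it follows from Theorem 5 if $\ell=0$. Otherwise the left side equals $\frac2m\min_tZ(t)$, where
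$$Z(t)=\sum_i\{t-(n+1)r_i+\Xi_i\},\qquad\Xi_i=\sum_ln_l\xi_i^l\in[0,\ell s].$$
The $\Xi_i$ are independent and identically distributed. Since $\sum_i\{t'-(n+1)r_i\}\ge m/2$ for every real $t'$, we have $\mathbb EZ(t)\ge m/2$.

At most $Q\ell s+1$ summands have a jump within the range of $\Xi_i$. Each of the others has variance at most $\ell s$. Hence $\operatorname{Var}Z(t)\le3Q\ell s$. Put $z=6\ell\sqrt{Qs\ln Q}$, which is at most $Q\ell s$ for large $Q$. Bernstein's inequality gives
$$\Pr\big[Z(t)<m/2-z\big]\le\exp\big(-z^2/(7Q\ell s)\big)\le Q^{-5\ell}.$$

For a given $\ell$, there are at most $Q^{4\ell}$ choices of $n$ modulo $Q$, of $(n_l)$, and of $t\in\{0,1/Q,\dots,m/Q\}$. So, with probability $1-o(1)$, none of these events occurs for any $\ell\ge1$. Rounding $t$ up to a multiple of $1/Q$ increases $Z(t)$ by at most 1. The left side of (10) is therefore at least $1-2(z+1)/m\ge1-\kappa\ell$.

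*Claim 2: with probability $1-o(1)$, $SC$ contains the point*
$$x(a)=8/s,\qquad x(u^l)=16/Q^2,\qquad y(w^i)=1/Q.$$

The vectors $c$ and $-c$ give the same cut, so assume that $0<f=\{c\cdot r\}\le1/2$. If some $|c_i|\ge Q$, then $y$ alone satisfies the cut. If $f\ge s/8$, then $g_c(a)\ge f$, and $x(a)$ alone satisfies it.

At most $(2Q)^Q$ vectors $c$ remain. Fix one, and choose $i\ge1$ with $c_i\neq0$. Conditionally on all variables except $\xi_i^l$, the number $c\cdot u^l$ is uniform on an interval of length at least $s$. Thus $\|c\cdot u^l\|\ge s/8$ with probability at least $1/2$.

The distribution of $u^l$ is symmetric. So $\{c\cdot u^l\}\in[s/8,1/2]$ with probability at least $1/4$, and in that case $g_c(u^l)\ge1/2$. By Hoeffding's inequality, the average of $g_c(u^l)$ over $l$ is below $1/16$ with probability at most $\exp(-Q^2/128)$. A union bound proves Claim 2.

Choose columns for which both claims hold. At the point of Claim 2, the left side of the lifted inequality is at most
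$$\frac8{sm}+16\kappa+\frac2m\lesssim(\ln Q)^{1/3}Q^{-2/3}.\qquad∎$$

## 7 Discussion

Dey and Wolsey describe their procedure as a compromise between strength and effort. For mixing inequalities, Theorems 5 and 6 quantify it: a gain of $\rho$ over the split closure requires $q=\Omega(\rho^2)$, and this order is attained. This concerns the range of multipliers in (3); it is not a lower bound on the running time of other algorithms. In the two-row setting of [11], every choice of column gains at most an absolute constant.

Any large gain must come from the lifting step. Theorem 4 also applies to integer aggregations of the rows. Hence twice any point of $SC$ satisfies every trivially filled-in mixing inequality of the form (2), from any number of aggregated rows. The inequality of Theorem 5 gains at least $\sqrt m/26$ over all of these together. We do not claim that our examples are minimal, but any valid inequality that dominates one of them has at least the same gain.

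Two questions remain open. In terms of $m$ alone, the best gain from one lifted variable is $O(m)$, and it is $\Omega(\sqrt m)$ when $m+1$ is prime; we have not closed this gap. We also do not know whether the exponent $2/3$ in Theorem 10 is best possible.
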